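# An SNR Wall for Max-Pooled Encoders in Modulation Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An encoder for automatic modulation classification (AMC) can accept I/Q streams of any length by applying a causal, time-dilated CNN and keeping the maximum of each channel over time. We ask how much such an encoder gains from a longer observation, and show that the gain is limited for every choice of weights and classifier. If the samples are independent and their log-likelihood ratios lie in an interval of length $\delta$, then $d$ max-pooled channels with receptive field $W$ retain a Kullback–Leibler divergence of at most $d(e^{W\delta}-1-W\delta)$. This bound is exact for all $d$, $W$ and $\delta$. We also find the leading constant in the exponent of the resulting error floor. For constellations whose moments first differ at order $M$, we determine, up to constant factors, the SNR needed at every length $T\ge dW$. It eventually decays like $1/\log T$ for unclipped inputs, and stops at a wall of order $(dW^2)^{-1/M}$ for clipped inputs. For PSK, a persistent carrier-frequency offset raises the wall to order $(dW^4)^{-1/(2M)}$. Average pooling has no wall, even with one channel.

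## I. Introduction

A receiver that cannot identify a weak signal ordinarily has a simple remedy, which is to listen longer. Learned classifiers are expected to inherit this remedy when they accept inputs of arbitrary length. The FedSSL-AMC framework of Akram, Chen and Vikalo [1] is an example. It trains a causal, time-dilated CNN across clients and motivates that architecture by long sequences and online inference. Its analysis assumes clipped inputs, and it guarantees separability for a downstream support vector machine (SVM) once the SNR of the encoder features is high enough. The encoder is adopted from Franceschi, Dieuleveut and Jaggi [2], who remove the time axis by global max pooling. Whether a longer input can supply the required feature SNR has not been examined.

An early analysis of pooling [3] computes means and variances of a single pooled feature and observes that a larger pool need not improve class separation. PointNet [4] uses the fact that $d$ maxima are determined by at most $d$ points. Later work gives approximation obstructions [5] and perturbation bounds [6]. The theory of Poisson hulls [7] describes the law of coordinatewise maxima of a Poisson sample, which corresponds to a receptive field of one. In detection theory, error floors are known to result from finite memory [8], and SNR walls from uncertainty about the noise [9]. Neither mechanism applies here, since the encoder stores real numbers and the noise law is known.

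A related line of work studies the *coin problem*, in which a Boolean circuit must detect a small bias $\epsilon$ in independent bits [10], [11]. The satisfiability coding lemma [12] yields sensitivity bounds for a DNF of width $W$ [13], [14], which limit its advantage to $O(W\epsilon)$ [11, Lemma 3.2]. We expect that the switching lemma [15] would also give the order of our divergence bound when $W\delta$ is small, with a loss in the constant.

These works do not determine how much statistical evidence survives when many dependent, real-valued channels are max-pooled over overlapping windows. We answer this question and apply the answer to AMC. Our contributions are as follows.

- **An exact information bound**: The largest divergence that $d$ channels with receptive field $W$ can retain is $d(e^{W\delta}-1-W\delta)$ (Theorem 1).

- **The error floor**: If $\epsilon$ is the largest absolute log-likelihood ratio of one sample, the best error probability over all lengths is $\exp(-(1+o(1))dW^2\epsilon^2/8)$ in the weak-signal regime. A linear classifier attains it (Theorem 2).

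- **The length–SNR tradeoff**: We determine how many samples a max-pooled encoder effectively uses, with and without clipping (Theorem 3).

- **The cost of mobility**: For PSK, a persistent carrier-frequency offset (CFO) halves the exponent with which additional channels lower the wall (Theorem 4).

To our knowledge, these are the first matching upper and lower bounds for hypothesis testing through a max-pooled convolutional encoder. They do not depend on how the encoder is trained.

Section II describes the encoder and signal models. Section III gives the general analysis, Section IV applies it to AMC, and Section V concludes. Proofs are in the appendix.

## II. Max-Pooled Encoders for AMC

### A. Encoder model

A causal CNN with kernel size $\chi$ and dilations $1,2,\dots,2^{\Psi-1}$ has receptive field $W=1+(\chi-1)(2^\Psi-1)$. On samples $X_1,\dots,X_T$, its max-pooled output is
$$
Z_k=\max_{W\le t\le T} g_k(X_{t-W+1},\dots,X_t),\qquad k=1,\dots,d. \tag{1}
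$$
We allow the $g_k$ to be arbitrary measurable real functions. This covers all weights, activations and hidden widths. Any subsequent linear layer or SVM is a function of $Z$.

We consider two equally likely hypotheses. Let $P_e(Z)$ be the smallest error probability of a test based on $Z$, and let $P_e^\star=P_e^\star(d,W,T)$ be its infimum over all encoders (1).

Our general bounds hold for a larger class. We call $Z$ a *$(d,W)$ max statistic* if each of its $d$ coordinates is the maximum of finitely many real features, each depending on at most $W$ samples. This includes zero padding, time-varying filters and noncontiguous windows.

Throughout, $D(\cdot\|\cdot)$ is the Kullback–Leibler divergence, logarithms are natural, and
$$
\psi(x)=e^x-1-x .
$$

### B. Signal model

We use the baseband model of [1] with a fixed channel gain. Identifying $\mathbb C$ with $\mathbb R^2$, let
$$
X_t=\operatorname{clip}_\kappa\!\big(\sqrt\gamma\,e^{\mathrm j\varphi_t}s_t+w_t\big). \tag{2}
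$$
The noise samples $w_t\sim\mathcal N(0,I_2)$ are independent. Under hypothesis $i\in\{0,1\}$, the symbols $s_t$ are independent and uniform on a finite constellation $\mathcal S_i$ with $\mathbb E|s|^2=2$, so $\gamma$ is the SNR. The phase sequence $(\varphi_t)$ has an arbitrary law that does not depend on the hypothesis. Symbols, noise and phases are mutually independent.

The map $\operatorname{clip}_\kappa$ clips each coordinate to $[-\kappa,\kappa]$, and $\kappa=\infty$ means no clipping. In these units, [1, Assumption 2] clips at $\zeta\sqrt\gamma$. For $\gamma\le1$ this is a function of the sample clipped at $\kappa=\zeta$, so our lower bounds on the error apply to it.

**Assumption 1.** For some $M\ge2$, the moments of $\mathcal S_0$ and $\mathcal S_1$ of total order below $M$ agree and are unchanged by rotation, while some moment of order $M$ differs.

Among the four synthetic modulations in [1], pairs containing BPSK have $M=2$. Pairs drawn from QPSK, 8-PSK and 16-QAM have $M=4$.

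## III. Analysis of Pooled Representations

We first bound the information in a max statistic by reducing to independent bits. We then show that a linear classifier can reach the resulting limit.

### A. Information retained by max pooling

In this subsection the sample spaces are arbitrary.

**Assumption 2.** The samples are independent, with laws $P_t$ under hypothesis 0 and $Q_t$ under hypothesis 1. There are constants $0<a<1<b$ such that $a\le dQ_t/dP_t\le b$ for all $t$. We write $\delta=\log(b/a)$.

For $x\in\{0,1\}^T$, a *term* is a conjunction of at most $W$ conditions of the form $x_t=0$ or $x_t=1$. A *decision list* is a finite sequence of terms ending with the empty term. It *selects* the first term that $x$ satisfies. Given $d$ lists, let $J(x)$ record the $d$ selected positions. Let $\mu_\theta$ be the law of $T$ independent Bernoulli bits with parameter $p=e^\theta/(1+e^\theta)$.

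The first lemma uses the reduction to binary experiments familiar from differential privacy [16].

**Lemma 1.** *Let $Z$ be a $(d,W)$ max statistic satisfying Assumption 2. There are $\theta_0$, $\theta_1=\theta_0+\delta$, and a random element $Y$ such that, under hypothesis $i$, $Z$ is distributed as a function of $(Y,J(x))$. Here $x\sim\mu_{\theta_i}$ is independent of $Y$, and the $d$ lists are determined by $Y$. Neither the function nor the law of $Y$ depends on $i$. If $ab=1$, then $\theta_0=-\theta_1$.*

Fix the lists, and call a level set $\mathcal C$ of $J$ a *cell*. Let $K(x)$ be the set of variables in the selected terms. It is constant on each cell, and $|K|\le dW$.

Write $x^t$ for $x$ with bit $t$ flipped. We call $t$ *critical* at $x$ if $t\notin K(x)$ and $J(x^t)\ne J(x)$. In that case $x^t$ satisfies a term that precedes the selected one in some list. This term contains $t$, and we fix one such term as the *witness* of $(x,t)$. Put
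$$
\sigma_t=x_t-p,\qquad \rho=\max\{p,1-p\},\qquad V(x)=\sum_{t\text{ critical}}|\sigma_t|,
$$
and let $N(x)$ be the number of critical variables.

The next lemma shows that critical variables control the curvature of the log-likelihood. It is a lower bound on a conditional variance, in the spirit of Ginibre's bound for classical gases [17].

**Lemma 2.** *For every cell $\mathcal C$,*
$$
-\frac{\partial^2}{\partial\theta^2}\log\mu_\theta(\mathcal C)\le\rho(1-\rho)\,dW+\rho W\,\mathbb E_\theta[V\mid\mathcal C].
$$

Critical variables are also scarce. We prove this by combining the coding argument of [12] with random subsampling, as used in [18], [19].

**Lemma 3.** *For every $v>0$,*
$$
\mathbb E_\theta\exp\Big(\frac{1-e^{-v}}{W}\,V\Big)\le e^{dv}. \tag{3}
$$
*If $y>0$ and $|\theta|\le y\le1/(8W)$, then also*
$$
\mathbb E_\theta\exp\big(y(1-4Wy)N\big)\le(1-y)^{-dW}. \tag{4}
$$

Together, these lemmas give a differential inequality for the divergence in which $T$ does not appear. Solving it yields our main result.

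**Theorem 1.** *Under Assumption 2, let $P_Z$ and $Q_Z$ be the laws of a $(d,W)$ max statistic. The following hold for every $T$.*

*(1) The retained divergence satisfies*
$$
D(P_Z\|Q_Z)\le d\,\psi(W\delta)=d\big(e^{W\delta}-1-W\delta\big).
$$

*(2) The error probability satisfies*
$$
P_e(Z)\ge\tfrac12\exp\Big(-d\,\psi\big(W\delta/2+\sqrt{2/d}\,\big)\Big).
$$

*Moreover, for all $d$, $W$ and $\delta$, the bound in (1) equals the supremum of $D(P_Z\|Q_Z)$ over lengths $T$, convolutional encoders, and i.i.d. pairs satisfying Assumption 2 with this $\delta$.*

### B. The error floor under a linear classifier

We now take samples in $\mathbb R^2$. Call a set of windows $A\subset(\mathbb R^2)^W$ *admissible* if it is a union of products of parts of a finite Borel partition, and its last coordinate lies in parts on which all sample laws have Lebesgue densities. Let $N_A$ count how many of the $n=T-W+1$ windows fall in $A$. A max-pooled encoder can estimate $N_A$ by the exponential-rank method of [20], drawing its randomness from the samples.

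**Lemma 4.** *Let the samples be independent and let $A$ be admissible. Suppose that $\mathbb EN_A\le n\alpha$ under one hypothesis and $\mathbb EN_A\ge n\alpha e^\eta$ under the other, where $\alpha,\eta>0$. Then, for $0<u<\eta/2$,*
$$
P_e^\star\le e^{-d\psi(u-\eta/2)}+e^{-u^2n\alpha/(2W)} .
$$
*It suffices to use classifiers that threshold $\sum_kZ_k$. In model (2), the conclusion holds if these conditions hold given every realization of the phases.*

This matches the converse to leading order for each individual pair of distributions.

**Theorem 2.** *Suppose that the samples are independent, that $|\log(dQ_t/dP_t)|\le\epsilon$, and that $\xi=W\epsilon+d^{-1/2}\le1/8$.*

*(1) For a universal constant $C$, every $(d,W)$ max statistic satisfies*
$$
-\log P_e(Z)\le\tfrac18\,dW(W+1)\epsilon^2(1+C\xi)+\sqrt d\,W\epsilon+\log4 .
$$

*(2) Suppose also that the samples are i.i.d. in $\mathbb R^2$, that $P$ has a nonzero absolutely continuous part, that $\epsilon=\|\log(dQ/dP)\|_\infty>0$, and that $W\ge3$. Then*
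$$
\liminf_{T\to\infty}\,(-\log P_e^\star)\ge d\,\psi\big(-(W-2)\epsilon/2\big).
$$

*In the setting of (2), if $W\to\infty$, $W\epsilon\to0$ and $dW^2\epsilon^2\to\infty$, it follows that*
$$
\inf_TP_e^\star=\exp\big(-(1+o(1))\,dW^2\epsilon^2/8\big).
$$

## IV. Results for Modulation Classification

We return to model (2) under Assumption 1. From here on, $c$, $C$, $\gamma_0$ and $\varphi_{\max}$ are positive constants that depend only on the constellations and on $\kappa$, and $\asymp$ denotes equality up to such constants. We assume $\gamma\le\gamma_0\le1$.

### A. Sequence length and SNR

**Lemma 5.** *Let $\ell$ be the log-likelihood ratio of one sample, given its phase. If $\kappa=\infty$, then $|\ell(x)|\le C\gamma^{M/2}(1+|x|)^M$. If $\kappa<\infty$, then $|\ell|\le C\gamma^{M/2}$, and at phase zero $\|\ell\|_\infty=(h_\kappa+O(\sqrt\gamma))\gamma^{M/2}$ for a constant $h_\kappa\in(0,\infty)$.*

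Clipping therefore places AMC within Section III. At phase zero and in the regime of Theorem 2, the error floor is $\exp(-(1+o(1))h_\kappa^2dW^2\gamma^M/8)$. The next theorem treats finite lengths and unclipped inputs.

**Theorem 3.** *Let $T\ge dW$, let $\Lambda=\log\frac{eT}{dW}$, and define*
$$
T_{\rm eff}=\begin{cases}dW\min\{W,\Lambda\},&\kappa<\infty,\\ d\,(W\Lambda+\Lambda^M),&\kappa=\infty.\end{cases}
$$

*(1) For every law of the phases, $P_e^\star\ge\frac12-C\sqrt{\gamma^MT_{\rm eff}}$.*

*(2) If $|\varphi_t|\le\varphi_{\max}$ for all $t$, then $P_e^\star\le2\exp(-c\min\{d,\gamma^MT_{\rm eff}\})$, and a linear classifier suffices.*

*(3) Under the condition in (2), average pooling with $d=W=1$ achieves error at most $\exp(-c\gamma^MT)$.*

Once $d$ exceeds a constant, the SNR needed for error below $1/4$ is thus of order $T_{\rm eff}^{-1/M}$. With clipping, it never falls below $c(dW^2)^{-1/M}$. Without clipping and with $d$ and $W$ fixed, the required length is $\exp(\Theta(1/\gamma))$, whereas $O(\gamma^{-M})$ samples suffice for average pooling.

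### B. Carrier-frequency offset

On a long stream, a fixed CFO carries the phase around the whole circle. A time-invariant filter then loses the first-order difference between PSK constellations.

**Theorem 4.** *Let $\mathcal S_1$ be $M$-PSK and let $\mathcal S_0$ be $2M$-PSK. Let $\kappa<\infty$ and $\varphi_t=\Delta\theta+\omega t$, where $\Delta\theta$ is arbitrary and $\omega/2\pi$ is irrational and known. Suppose that $W\ge2$ and $\lambda=W^2\gamma^M\le c$. Then*
$$
\max\Big\{\tfrac12-C\sqrt d\,\lambda,\;c\,e^{-Cd\lambda^2}\Big\}\le\liminf_{T\to\infty}P_e^\star\le\limsup_{T\to\infty}P_e^\star\le e^{-cd\lambda^2}.
$$
*Average pooling with $d=1$ and $W=2$ has error tending to zero.*

The wall now lies at $\gamma\asymp(dW^4)^{-1/(2M)}$, however small $\omega$ is.

### C. Implications and scope

**Depth and width.** For QPSK against 8-PSK, the wall scales as $d^{-1/4}W^{-1/2}$ without CFO and as $d^{-1/8}W^{-1/2}$ with CFO. Up to a bounded offset, each additional dilated layer lowers it by 1.5 dB. Doubling the number of pooled channels lowers it by 0.75 dB without CFO and by 0.38 dB with CFO.

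**Feature SNR.** The separability guarantee in [1, Theorem 5] requires a sufficiently high SNR at the encoder output. Below the wall, neither longer inputs nor further training can make the features reliably separable.

**Scope.** The synthetic sequences in [1] are shorter than the receptive field, so our bounds do not constrain those experiments. They concern the use of the encoder on long streams. The achievability results optimize over measurable window maps, and we do not bound the hidden width needed to approximate those maps.

## V. Conclusion

We determined the largest divergence that global max pooling can retain from independent samples with bounded likelihood ratios, and the leading term of the corresponding error exponent for weak signals. In AMC, these limits produce an SNR wall under clipping and only logarithmic improvement with length without it. The wall comes from the pooling operation, and one suitable average-pooled channel removes it for a given pair of modulations.

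Three questions remain open: the exact error exponent when $W\epsilon$ is not small, the location of the wall when the CFO is unknown, and the extension to pulse-shaped signals, whose samples are dependent.

## Appendix Outline

- Section A proves Lemmas 1–5.
- Section B proves Theorems 1 and 2.
- Section C proves Theorem 3.
- Section D proves Theorem 4.

We repeatedly use the variational inequality
$$
\mathbb E_\nu f\le D(\nu\|\mu)+\log\mathbb E_\mu e^f. \tag{5}
$$

## Appendix: Proofs of Theoretical Results

### A. Proofs of supporting lemmas

#### 1) Proof of Lemma 1

Let $L_t=dQ_t/dP_t$, $p_0=(1-a)/(b-a)$ and $p_1=bp_0$. Then $1-p_1=a(1-p_0)$, so the log-odds $\theta_i$ of $p_i$ differ by $\delta$. If $ab=1$, then $p_0+p_1=1$.

Let $Y$ consist of independent variables
$$
Y_{t,1}\sim\frac{L_t-a}{1-a}\,P_t,\qquad Y_{t,0}\sim\frac{b-L_t}{b-1}\,P_t ,
$$
and set $X_t=Y_{t,x_t}$. Mixing the two laws shows that $X_t\sim P_t$ when $x_t$ has parameter $p_0$, and $X_t\sim Q_t$ when it has parameter $p_1$.

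Given $Y$, each feature is a function of at most $W$ bits. For channel $k$, form one term for each feature and each assignment of its bits. Order the terms by decreasing feature value, breaking ties by a fixed rule, and append the empty term. The value of the selected term is $Z_k$. ∎

#### 2) Proof of Lemma 2

Write $\mu=\mu_\theta$, $S=\sum_t\sigma_t$ and $q=p(1-p)=\rho(1-\rho)$. Differentiating gives
$$
-\partial_\theta^2\log\mu(\mathcal C)=qT-\operatorname{Var}(S\mid\mathcal C).
$$

Let $\iota_t$ be the indicator that both $x$ and $x^t$ lie in $\mathcal C$, and put $U=\sum_t\iota_t\sigma_t$. Since $\iota_t$ does not depend on $x_t$,
$$
\mathbb EU=0,\qquad \mathbb E[US]=q\,\mathbb E\sum_t\iota_t,\qquad \mathbb EU^2=q\,\mathbb E\sum_t\iota_t+R,
$$
where $R=\sum_{t\ne u}\mathbb E[\iota_t\iota_u\sigma_t\sigma_u]$. The variable $U$ vanishes off $\mathcal C$. Expanding $\mathbb E[\mathbf 1_{\mathcal C}(S-\mathbb E[S\mid\mathcal C]-U)^2]\ge0$ therefore gives
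$$
\mu(\mathcal C)\operatorname{Var}(S\mid\mathcal C)\ge q\,\mathbb E\sum_t\iota_t-R .
$$
On $\mathcal C$ we have $T-\sum_t\iota_t=|K|+N$. Also $qN\le\rho V$, because $q=|\sigma_t|(1-|\sigma_t|)\le\rho|\sigma_t|$. It remains to prove
$$
R\le(W-1)\rho\,\mathbb E[\mathbf 1_{\mathcal C}V]. \tag{6}
$$

Fix an ordered pair $t\neq u$ and partition the cube into squares in the directions $t$ and $u$. A square with at most two corners in $\mathcal C$ contributes nothing to $\mathbb E[\iota_t\iota_u\sigma_t\sigma_u]$. A square with four contributes zero, since $\mathbb E[\sigma_t\sigma_u]=0$.

In the remaining case, $m,m^t,m^u\in\mathcal C$ and $m^{tu}\notin\mathcal C$ for a unique corner $m$, and only $m$ contributes. Put $x=m^u$. The product of $|\sigma_u|$ and the probability of the value of bit $u$ equals $q$ for both values. Hence the contribution has absolute value
$$
\mu(x)\,|\sigma_t(x)\sigma_u(x)|\le\rho\,\mu(x)\,|\sigma_t(x)| .
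$$
Since $m,m^t\in\mathcal C$, we have $t\notin K$, so $t$ is critical at $x$. Its witness is satisfied by $m^{tu}$ but not by $m^t\in\mathcal C$, and so it contains $u$. Each pair $(x,t)$ therefore arises from at most $W-1$ values of $u$. This proves (6). ∎

#### 3) Proof of Lemma 3

Fix $\beta\in(0,1)$ and generate a random string as follows. A partial assignment *completes* a term if all variables of the term are assigned and satisfy it.

1. Give the variables independent uniform times in $[0,1]$. Call a variable *early* if its time is at most $\beta$, and *late* otherwise.
2. Draw the early bits independently with parameter $p$. In each list, record the first completed term, and declare the preceding terms *forbidden*.
3. Visit the late variables in order of time. If exactly one value of the current bit would complete a forbidden term, assign the other value. Otherwise draw the bit with parameter $p$.

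Fix $x$ and condition on all variables in $K(x)$ being early. This event has probability at least $\beta^{dW}$. If the early bits agree with $x$, the recorded terms are exactly those selected by $x$, so $x$ satisfies no forbidden term.

Let $\mathcal F$ be the set of critical variables that are late and come last among the variables of their witness. As long as the assignment agrees with $x$, each $t\in\mathcal F$ is forced to equal $x_t$. Every other variable receives $x_t$ with probability at least $1-|\sigma_t|$, which is its probability under $\mu_\theta$. Hence $x$ is generated with probability at least $\beta^{dW}\mu_\theta(x)G(x)$, where
$$
G(x)=\mathbb E\prod_{t\in\mathcal F}(1-|\sigma_t|)^{-1}
$$
and the expectation is over the conditioned times. Summing over $x$ gives
$$
\mathbb E_\theta G\le\beta^{-dW}. \tag{7}
$$

A critical variable lies in $\mathcal F$ with probability at least $\int_\beta^1\tau^{W-1}d\tau=(1-\beta^W)/W$. Jensen's inequality and $-\log(1-s)\ge s$ give $\log G\ge(1-\beta^W)V/W$. Taking $\beta^W=e^{-v}$ in (7) proves (3).

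For (4), take $\beta=1-y$. Each factor in $G$ is at least $1/\rho\ge2e^{-y}$. Change the law of the times so that each critical variable is late with probability $2y$, keeping it uniform within the early and late intervals. The divergence of this change is
$$
N\Big(2y\log2+(1-2y)\log\frac{1-2y}{1-y}\Big)\le N(2y\log2-y+2y^2).
$$
Under the new law, a critical variable is late and the rest of its witness is early with probability at least $2y(1-2(W-1)y)$. By (5),
$$
\log G\ge N\big[2y(\log2-y)(1-2(W-1)y)-2y\log2+y-2y^2\big]\ge Ny(1-4Wy).
$$
Now (7) gives (4). ∎

#### 4) Proof of Lemma 4

Suppose first that the last sample of each window in $A$ carries an independent uniform variable. Convert it to independent unit exponentials $E_{t,1},\dots,E_{t,d}$. Put $\tau=de^{-\eta/2}/(n\alpha)$, and let $g_k=-E_{t,k}$ on $A$ and $g_k=-2\tau$ elsewhere. Choose the hypothesis with the larger $\mathbb EN_A$ when $\sum_kZ_k>-\tau$.

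The minimum of $N_A$ unit exponentials has rate $N_A$. This decision therefore has probability $\Pr(\Gamma<\tau N_A)$, where $\Gamma$ is a sum of $d$ unit exponentials independent of $N_A$. For $v=\eta/2-u$, Chernoff's bound gives
$$
\Pr(\Gamma\le de^{-v})\le e^{-d\psi(-v)},\qquad \Pr(\Gamma\ge de^{v})\le e^{-d\psi(v)}\le e^{-d\psi(-v)} .
$$

Windows whose endpoints are congruent modulo $W$ are independent. Hölder's inequality over the $W$ residue classes gives, for all real $s$,
$$
\mathbb Ee^{sN_A/W}\le\exp\big((e^s-1)\,\mathbb EN_A/W\big).
$$
Take $s=\pm u$. The event $N_A>n\alpha e^u$ under the first hypothesis and the event $N_A<n\alpha e^{\eta-u}$ under the second then each have probability at most $e^{-u^2n\alpha/(2W)}$. Outside these events, $\tau N_A\le de^{-v}$ and $\tau N_A\ge de^v$, respectively. This proves the bound for the randomized encoder.

To remove the randomization, replace the uniform variable by the fractional part of $m\operatorname{Re}X_t$. For any real variable with a density, this fractional part tends to uniform in total variation as $m\to\infty$. This is immediate for step densities and follows in general by $L^1$ approximation. Apply this fact conditionally on the parts of the partition that contain the samples, and on the phases if present. Since $T$ is fixed, bounded convergence shows that the error tends to that of the randomized encoder. ∎

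#### 5) Proof of Lemma 5

At phase $\varphi$, the density of an unclipped sample relative to $\mathcal N(0,I_2)$ is
$$
G_{i,\varphi}(r)=\mathbb E_{s\sim\mathcal S_i}\exp\big(\sqrt\gamma\langle r,e^{\mathrm j\varphi}s\rangle-\gamma|s|^2/2\big).
$$
With $u=\sqrt\gamma(1+|r|)$, we have $e^{-Cu}\le G_{i,\varphi}\le e^{Cu}$. The $k$th Taylor coefficient in $\sqrt\gamma$ involves only moments of order $k$. Assumption 1 and Taylor's theorem give, for all $i,i',\varphi,\varphi'$,
$$
G_{i,\varphi}-G_{i',\varphi'}=\gamma^{M/2}(h_{i,\varphi}-h_{i',\varphi'})+O(u^{M+1}e^{Cu}). \tag{8}
$$
Here $h_{i,\varphi}$ is a polynomial of degree at most $M$, continuous in $\varphi$, whose degree-$M$ part is $\mathbb E\langle r,e^{\mathrm j\varphi}s\rangle^M/M!$. In particular, $h_{1,0}-h_{0,0}$ has degree exactly $M$.

The unclipped bound follows from (8) when $u\le1$, and from $|\ell|\le Cu\le Cu^M$ when $u>1$.

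For $\kappa<\infty$, the density of a sample relative to clipped noise is
$$
\mathbb E[G_{i,\varphi}(w)\mid\operatorname{clip}_\kappa w=x]. \tag{9}
$$
Under this conditioning, each coordinate of $w$ is either fixed in $(-\kappa,\kappa)$ or distributed as a Gaussian tail beyond $\pm\kappa$. The conditional exponential moments of $|w|$ are thus bounded uniformly in $x$. Hence (9) equals $1+O(\sqrt\gamma)$, and (8) gives
$$
\ell(x)=\gamma^{M/2}\,\mathbb E[(h_{1,\varphi}-h_{0,\varphi})(w)\mid\operatorname{clip}_\kappa w=x]+O(\gamma^{(M+1)/2}).
$$
Let $h_\kappa$ be the $L^\infty$ norm of this conditional expectation at $\varphi=0$. It is positive because a nonzero polynomial cannot vanish on an open square. ∎

### B. Proofs of Theorems 1 and 2

By Lemma 1, it suffices to prove the converse bounds for $J$ with fixed lists. Revealing $Y$ can only increase the divergence and decrease the error.

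**A differential inequality.** For a probability distribution $\pi$ on cells, define
$$
F(\theta)=\sum_{\mathcal C}\pi(\mathcal C)\log\frac{\pi(\mathcal C)}{\mu_\theta(\mathcal C)},\qquad \nu=\sum_{\mathcal C}\pi(\mathcal C)\,\mu_\theta(\cdot\mid\mathcal C).
$$
Then $D(\nu\|\mu_\theta)=F(\theta)$, and Lemma 2 gives
$$
F''(\theta)\le\rho(1-\rho)dW+\rho W\,\mathbb E_\nu V. \tag{10}
$$
Suppose that $F(\theta)\le d\psi(v)$ for some $v>0$. By (3) and (5),
$$
\mathbb E_\nu V\le W\,\frac{d\psi(v)+dv}{1-e^{-v}}=dWe^v .
$$
Since $\rho(1-\rho)+\rho\le1$, we obtain
$$
F(\theta)\le d\psi(v)\quad\Longrightarrow\quad F''(\theta)\le dW^2e^v. \tag{11}
$$

Now suppose that $F(\theta_*)<d\psi(v_0)$ and $|F'(\theta_*)|\le dW(e^{v_0}-1)$ for some $v_0>0$. For either sign, the function $s\mapsto d\psi(v_0+Ws)-F(\theta_*\pm s)$ starts positive with nonnegative slope. By (11), it is convex for as long as it stays nonnegative. It therefore never decreases, and
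$$
F(\theta)\le d\,\psi(v_0+W|\theta-\theta_*|)\quad\text{for all }\theta. \tag{12}
$$

**Theorem 1(1).** Take $\theta_*=\theta_0$ and $\pi(\mathcal C)=\mu_{\theta_0}(\mathcal C)$. Then $F(\theta_0)=F'(\theta_0)=0$. Letting $v_0\downarrow0$ in (12) gives $F(\theta_1)\le d\psi(W\delta)$.

With the same choice at an arbitrary $\theta_*$, the value $F''(\theta_*)$ is the Fisher information of $J$. Letting $v\downarrow0$ in (11) shows that the score $\partial_\theta\log\mu_\theta(\mathcal C)$ always has variance at most $dW^2$.

**Theorem 1(2).** Let $\theta_*=(\theta_0+\theta_1)/2$. One of the two decision regions of an optimal test, say $E$, has $\mu_{\theta_*}(E)\ge1/2$. Take $\pi=\mu_{\theta_*}(\cdot\mid E)$, so that $F(\theta_*)\le\log2$. The score has mean zero, and Cauchy–Schwarz gives
$$
|F'(\theta_*)|\le W\sqrt{d\,\frac{1-\mu_{\theta_*}(E)}{\mu_{\theta_*}(E)}}\le W\sqrt d .
$$
Thus (12) holds with $v_0=\sqrt{2/d}$. Since $\pi$ is supported on $E$, the log-sum inequality gives $\mu_\theta(E)\ge e^{-F(\theta)}$. The region $E$ is an error under one of the two hypotheses, which proves the claim.

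**Exactness in Theorem 1.** Let $P$ be uniform on the unit square and let $B=[0,p]\times[0,1]$. Let $dQ/dP$ equal $b$ on $B$ and $be^{-\delta}$ elsewhere, where $b=(p+(1-p)e^{-\delta})^{-1}$.

Use the encoder from the proof of Lemma 4 with $A=B^W$, with value $-1$ off $A$, and with $\operatorname{Im}X_t$ as the uniform variable. As $T\to\infty$, the ratio $N_A/n$ tends to $p^W$ under $P$ and to $(bp)^W$ under $Q$. Hence $-nZ$ converges weakly to $d$ independent exponentials with the corresponding rate. The divergence between the two limits is $d\psi(W\log b)$. Divergence is lower semicontinuous under weak convergence, and $b\to e^\delta$ as $p\to0$. ∎

**Theorem 2(1).** Take $b=1/a=e^\epsilon$, so that the hypotheses are $\theta=\pm\epsilon$. Use $E$ and $\pi$ from the proof of Theorem 1(2). For $|\theta|\le\epsilon$, (12) gives $F(\theta)\le d\psi(\sqrt2\,\xi)\le2d\xi^2$. Applying (4) and (5) with $y=\xi/W$ yields
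$$
\mathbb E_\nu N\le\frac{2d\xi^2+dW(y+y^2)}{y(1-4\xi)}\le dW\,\frac{1+3\xi}{1-4\xi}.
$$
Since $V\le\rho N$ and $\rho^2\le e^\xi/4$, (10) gives $F''\le\frac14dW(W+1)(1+C\xi)$ on $[-\epsilon,\epsilon]$. By Taylor's theorem,
$$
F(\pm\epsilon)\le\log2+\sqrt d\,W\epsilon+\tfrac18dW(W+1)\epsilon^2(1+C\xi).
$$
The error is at least $\frac12\min_\pm e^{-F(\pm\epsilon)}$, as required.

**Theorem 2(2).** Fix $\epsilon'\in(\epsilon/2,\epsilon)$. After exchanging the hypotheses if necessary, the set $B=\{\log(dQ/dP)\ge\epsilon'\}$ has positive probability. Choose a set $B'$ of positive probability on which $P$ and $Q$ have Lebesgue densities. Lemma 4 applies to $A=B^{W-1}\times B'$ with $\alpha=P^W(A)$ and $\eta=(W-1)\epsilon'-\epsilon$. Let $T\to\infty$, then $u\downarrow0$, and then $\epsilon'\uparrow\epsilon$. The final statement follows from $\psi(x)\sim x^2/2$ as $x\to0$. ∎

### C. Proof of Theorem 3

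**Part (1).** Condition on the phases. Put $\tau=C_0\sqrt{\gamma^MT_{\rm eff}/d}$ for a large constant $C_0$. We may assume $\tau\le1$, since otherwise the claim is trivial. In particular, $W\gamma^M\le1$.

Divide the sequence into $\lceil T/W\rceil\le2T/W$ blocks of length $W$, the last possibly shorter. Each window meets at most two blocks, so $Z$ is a $(d,2)$ max statistic of the blocks. Let $S=\sum_t\ell_t$ be the log-likelihood ratio of one block, and let $m=\Lambda+3\ge4$. We claim that, under both hypotheses,
$$
\|S\|_m\le\tau/e. \tag{13}
$$

By Lemma 5, $|\mathbb E\ell_t|\le\int\ell_t\,(dQ_t-dP_t)\le\int\ell_t^2\,(dP_t+dQ_t)\le C\gamma^M$. Hence $|\mathbb ES|\le CW\gamma^M\le C\sqrt{W\gamma^M}$.

If $\kappa<\infty$, Hoeffding's inequality and the bound $|S|\le CW\gamma^{M/2}$ give $\|S\|_m\le C\gamma^{M/2}\min\{W,\sqrt{mW}\}$. This proves (13).

If $\kappa=\infty$, symmetrization and the contraction principle give
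$$
\|S-\mathbb ES\|_m\le C\gamma^{M/2}\Big\|\sum_t\varepsilon_t(1+|w_t|^M)\Big\|_m
$$
with independent random signs $\varepsilon_t$. We use the following inequality from [21]. If the $U_t$ are independent and symmetric, each function $\log\Pr(|U_t|\ge s)$ is convex in $s\ge0$, and $m\ge2$, then
$$
\Big\|\sum_tU_t\Big\|_m\le C\Big[\Big(\sum_t\|U_t\|_m^m\Big)^{1/m}+\sqrt m\Big(\sum_t\|U_t\|_2^2\Big)^{1/2}\Big].
$$
It applies to $U_t=\varepsilon_t|w_t|^M$, whose tail is $\exp(-s^{2/M}/2)$. Together with Khintchine's inequality, it bounds $\|S-\mathbb ES\|_m$ by $C\gamma^{M/2}(\sqrt{mW}+W^{1/m}m^{M/2})$. Treating $m\ge\log W$ and $4\le m<\log W$ separately gives $W^{1/m}m^{M/2}\le C(m^{M/2}+\sqrt W)$. This proves (13).

Let $P_b$ and $Q_b$ be the laws of block $b$. Let $\tilde S$ be $S$ clipped to $[-\tau,\tau]$, and let $\tilde Q_b$ be the probability measure proportional to $e^{\tilde S}P_b$. Then $d\tilde Q_b/dP_b\in[e^{-2\tau},e^{2\tau}]$. Theorem 1, applied to the product $\tilde Q$ of these measures, gives
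$$
D(P_Z\|\tilde Q_Z)\le d\psi(8\tau)\le Cd\tau^2 .
$$

Write $\mathsf H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Normalizing a vector at most doubles its distance to a unit vector. Therefore
$$
\mathsf H^2(Q_b,\tilde Q_b)\le4\,\mathbb E_{P_b}\big(e^{S/2}-e^{\tilde S/2}\big)^2\le(\mathbb E_{P_b}+\mathbb E_{Q_b})(|S|-\tau)_+^2\le2\tau^2e^{-m},
$$
where the last step uses (13) and $(|S|-\tau)_+^2\le\tau^{2-m}|S|^m$. The quantity $\mathsf H^2$ is subadditive over products, and $e^{-m}=e^{-4}dW/T$. Thus $\mathsf H^2(Q,\tilde Q)\le d\tau^2$.

Total variation is bounded by both $\mathsf H$ and $\sqrt D$. Hence $\operatorname{TV}(P_Z,Q_Z)\le C\sqrt d\,\tau$, which proves part (1).

**Parts (2) and (3).** After exchanging the hypotheses if necessary, there is a closed disc $B\subset(-\kappa,\kappa)^2$ on which $h_{1,0}-h_{0,0}>0$. For small $\varphi_{\max}$, continuity gives $h_{1,\varphi}-h_{0,\varphi'}\ge c$ on $B$ for all permitted $\varphi$ and $\varphi'$.

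Let $p_0$ be the largest probability of $B$ under hypothesis 0, and let $p_1$ be the smallest under hypothesis 1, over the permitted phases. By (8), $p_1-p_0\ge c\gamma^{M/2}$, and both numbers lie in $[c,1-c]$. Averaging the bits $x_t=\mathbf 1\{X_t\in B\}$ and applying Hoeffding's inequality proves part (3).

Part (2) is trivial for $d=1$ if $c\le\log2$. For $d\ge2$ we have $n/W\ge T/(2W)=de^{\Lambda-1}/2$. By Lemma 4 with $u=\eta/4$, it suffices to find an admissible $A$ with
$$
\alpha\ge ce^{-\Lambda},\qquad \eta^2\asymp\min\{1,\gamma^MT_{\rm eff}/d\}. \tag{14}
$$

*A window event.* There is a constant $c_1\in(0,1)$ such that $\Pr(\operatorname{Bin}(v,p_0)\ge vp_0+c_1\sqrt v)\ge c_1$ for all $v\ge1$. Indeed, the standardized binomial has bounded fourth moment, so its positive part has mean bounded below, and the Paley–Zygmund inequality applies.

Put $k=\min\{W,\lceil\Lambda/\log(1/c_1)\rceil\}$ and $v=\lfloor W/k\rfloor$. Split the last $kv$ bits of a window into $k$ groups of size $v$. Let $A$ require that every group sum is at least $vp_0+c_1\sqrt v$ and that the last bit equals 1. This event is admissible and increasing. By Harris's inequality, its probability at parameter $p_0$ is $\alpha\ge p_0c_1^k\ge ce^{-\Lambda}$.

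Raise the log-odds by $y=c_2\min\{\gamma^{M/2},1/(k\sqrt v)\}$, where $c_2\le c_1$ is small enough that the new parameter is at most $p_1$. By Hoeffding's lemma, the log-likelihood ratio of the $kv$ bits on $A$ is at least
$$
c_1yk\sqrt v-kvy^2/8\ge c_1yk\sqrt v/2=:\eta .
$$
By monotonicity, each window lies in $A$ with probability at most $\alpha$ under hypothesis 0 and at least $\alpha e^\eta$ under hypothesis 1. Here $\eta^2\asymp\min\{1,\gamma^MW\min\{W,\Lambda\}\}$, which proves (14) when $\kappa<\infty$.

*A tail event.* For $\kappa=\infty$ we have $T_{\rm eff}/d\asymp W\min\{W,\Lambda\}+\Lambda^M$, because $M\ge2$. It remains to obtain the second term.

After possibly exchanging the hypotheses again, choose a unit vector $r_0$ at which the degree-$M$ part of $h_{1,0}-h_{0,0}$ is positive. Shrink $\varphi_{\max}$ so that this holds uniformly for all permitted pairs of phases. Let $A$ require that the last sample lie in the unit disc centered at $Rr_0$, where $R=c_3\min\{\sqrt\Lambda,\gamma^{-1/2}\}$ and $c_3\le1$ is small.

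If $R$ exceeds a constant $R_0$, then (8) gives $G_{1,\varphi}\ge(1+c(\sqrt\gamma R)^M)\,G_{0,\varphi'}$ on this disc. The disc has probability at least $ce^{-R^2}\ge ce^{-\Lambda}$. We may therefore take $\alpha\ge ce^{-\Lambda}$ and $\eta^2\asymp\min\{1,\gamma^M\Lambda^M\}$, and the better of the two events satisfies (14). If $R\le R_0$ and $\gamma_0$ is small, then $\Lambda\le C$, and the window event already suffices. ∎

### D. Proof of Theorem 4

**Lower bound.** Condition on $\Delta\theta$ and fix $H>0$. Below, $o(1)$ refers to $T\to\infty$ with $d,W,\gamma,\omega,H$ fixed. It is uniform in the encoder and in $\Delta\theta$.

*Averaging the phase.* Let $\bar P$ be the law of a sample with uniformly random phase, which is the same for both constellations. By (8) and (9), a sample with phase $\varphi$ has density $1+f_{i,\varphi}(x)$ relative to $\bar P$, where $|f_{i,\varphi}|\le C\gamma^{M/2}$. As a function of $\varphi$, the term $f_{i,\varphi}(x)$ has mean zero and is Lipschitz uniformly in $x$.

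A run of at most $3W$ consecutive samples therefore has density
$$
1+\sum_l f_{i,\varphi_{t+l}}(x_l)+O(\lambda)\in[1/2,2] \tag{15}
$$
relative to the product of copies of $\bar P$. Irrational rotations equidistribute uniformly in the starting point. The average of (15) over any growing number of consecutive values of $t$ is thus $1+O(\lambda)+o(1)$, uniformly in the samples.

*Reduction to rare windows.* Choose $z=(z_1,\dots,z_d)$ such that
$$
\bar P^W(g_k>z_k)\le H/T\le\bar P^W(g_k\ge z_k).
$$
Call a window *rare* if $g_k>z_k$ for some $k$. By (15), this has probability at most $\varrho=2dH/T$ under either hypothesis.

Form $\lfloor T/L\rfloor$ consecutive blocks of length $L=\lfloor\sqrt T\rfloor$. Let $Y_b$ be the coordinatewise maximum of $z$ and the values of $g$ on the windows inside block $b$. The $Y_b$ are independent.

We have $Z=\max_bY_b$ unless some $Z_k<z_k$ or some rare window is not inside a block. By considering $\lfloor T/W\rfloor$ disjoint windows, the first event has probability at most $de^{-H/(2W)}+o(1)$. The second has probability at most $(WT/L+L)\varrho=o(1)$.

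*The law of one block.* Consider only the windows inside block $b$, indexed by their endpoints. Call $t$ a *start* if window $t$ is rare and none of the preceding $W-1$ windows is rare. Its *mark* is the coordinatewise maximum of $z$ and the values of $g$ on windows $t,\dots,t+W-1$.

If the block has no two disjoint rare windows, then either $Y_b=z$ and there is no start, or there is exactly one start and its mark is $Y_b$. If it has two disjoint rare windows, then every start is disjoint from at least one of them. Both the probability of this exceptional event and the expected number of starts on it are therefore at most $(L\varrho)^2$.

Define a probability measure $\tilde P_{i,b}$ by
$$
\tilde P_{i,b}(E)=\sum_t\Pr\nolimits_i(t\text{ is a start with mark in }E)\qquad(z\notin E),
$$
with the remaining mass placed at $z$. The sum omits the first and last $W$ windows of the block. The law of $Y_b$ is within $(L\varrho)^2+2W\varrho$ of $\tilde P_{i,b}$ in total variation, and these errors sum over $b$ to $o(1)$.

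Each event in the sum is a translate of one event on $3W-2$ consecutive samples, and both masses at $z$ are $1-o(1)$. Averaging (15) therefore gives
$$
e^{-C\lambda}\le d\tilde P_{1,b}/d\tilde P_{0,b}\le e^{C\lambda}
$$
for large $T$. The coordinatewise maximum of independent variables with these laws is a $(d,1)$ max statistic. By Theorem 1 with $\delta=2C\lambda$ and Pinsker's inequality, its error is at least $\frac12-C\sqrt d\,\lambda$ and at least $ce^{-Cd\lambda^2}$. Letting $T\to\infty$ and then $H\to\infty$ proves the lower bound.

**Upper bound.** Absorbing a fixed rotation into $\Delta\theta$, take $\mathcal S_1=\{\sqrt2e^{2\pi\mathrm jk/M}\}$. The only moments of order $M$ that differ are $\mathbb Es^M$ and its conjugate, so
$$
h_{1,\varphi}(r)-h_{0,\varphi}(r)=\frac{2^{1-M/2}}{M!}\operatorname{Re}\big(r^Me^{-\mathrm jM\varphi}\big).
$$

Let $B=\{r:|r|<\kappa,\ \operatorname{Re}r^M>0\}$ and $A=\prod_{l=1}^We^{\mathrm j\omega l}B$. Clipping has no effect inside the disc $|r|<\kappa$, so $A$ is admissible. Rotation by $\pi/M$ exchanges $B$ with its complement in this disc, up to a null set.

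Under $2M$-PSK, the set $B$ therefore has a probability $b_0$ that does not depend on the phase. Under $M$-PSK it has probability $b_0(1+v(\varphi))$, where $v(\varphi+\pi/M)=-v(\varphi)$. By (8),
$$
v(\varphi)=c_\kappa\gamma^{M/2}\cos M\varphi+O(\gamma^{(M+1)/2}),\qquad c_\kappa>0 .
$$

Window $t$ lies in $A$ with probability $b_0^W$ under hypothesis 0 and $b_0^W(1+v(\varphi_{t-W}))^W$ under hypothesis 1. Since $W\ge2$ and $W|v|\le1$, we have $(1+v)^W\ge1+Wv+cW^2v^2$. By equidistribution, $\mathbb E_1N_A\ge nb_0^We^{c\lambda}$ for large $T$, uniformly in $\Delta\theta$.

Lemma 4 with $\alpha=b_0^W$, $\eta=c\lambda$ and $u=\eta/4$ proves the upper bound. Finally, $\operatorname{Var}(N_A/n)\le2W/n$ given $\Delta\theta$, so thresholding the average-pooled feature $N_A/n$ with $W=2$ has error tending to zero. ∎
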